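# The Price of Convergence in Multi-Agent Q-Learning under Arbitrary Smooth Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration confines multi-agent Q-Learning to a neighbourhood of a rest point, but it also makes that rest point exploitable. This trade-off has been studied for Boltzmann exploration, and we ask how much a different rule could improve it. We allow any continuously differentiable map from Q-values to mixed strategies, shared by all agents, and take the worst case over network games with $n$ actions and any number of agents. In games with rewards in $[0,1]$ and a unique, interior Nash Equilibrium, the total variation radius of the neighbourhood and the exploitability of rest points sum to at least $1-O(\ln\ln n/\ln n)$. A smoothed $\varepsilon$-greedy rule matches this bound as $n\to\infty$, whilst under Boltzmann exploration the larger of the two quantities tends to $1$, however the temperature is chosen. In games restricted only by a bound $\kappa$ on how far other agents can move a reward, we find the optimal trade-off to leading order in $n$: radius $(\ln\cosh b)/b$ costs exploitability $\kappa\ln n\,(\ln\cosh b)/(2b^2)$. Both lower bounds rest on a construction which turns a sensitive rule into a game with a single rest point, from which almost every trajectory repeatedly departs.

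## 1. Introduction

Agents who learn in a game need not settle down, and exploration is a standard remedy. In network zero-sum games, any positive amount of Boltzmann exploration makes Q-Learning converge (Leonardos et al., 2021). For network games with a unique, interior Nash Equilibrium, Hussain, Belardinelli and Paccagnan (2023) propose a weaker goal, which is to trap the dynamics near an equilibrium. Their bound on the size of the trap shrinks as the exploration rate grows. They also argue that this control is paid for in performance, and suggest tuning the rate to balance the two.

Tuning only moves along the curve that the Boltzmann rule provides. A designer could instead mix in uniform play, combine temperatures, or adapt the temperature to the Q-values. A lower bound must account for all of these choices. It is not enough to show that a sensitive rule defeats a particular Lyapunov or contraction argument. One needs a game in which the trajectories really do move far from the rest point. We therefore ask:

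*Over all smooth ways of exploring, what is the best trade-off between how closely Q-Learning approaches a rest point and how exploitable that rest point is?*

**Main Contributions** We study continuous-time Q-Learning in which all agents have $n$ actions and use a common $C^1$ exploration rule. We score the rule on a class of games by two worst-case numbers, its *radius* and its *exploitability*. The number of agents is unrestricted.

We first prove a converse to the contraction argument. Suppose that, at each scale up to $d$, the rule amplifies some change in rewards. Then there is a sparse network game with a single rest point, in which almost every trajectory keeps returning to distance more than $d$ from it. The rule need not be monotone, symmetric or derived from a regulariser.

We then treat the setting of Hussain et al. (2023), with rewards in $[0,1]$. For every rule, radius and exploitability sum to at least $1-O(\ln\ln n/\ln n)$, and the error term is optimal up to the factor $\ln\ln n$. For large $n$, therefore, nothing does appreciably better than playing almost greedily with probability $d$ and uniformly otherwise. Boltzmann exploration falls well short of this.

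Finally, we drop the assumptions on the equilibrium and on the reward range, and bound only the influence of other agents. Here we determine the whole optimal curve to leading order in $n$. On this scale Boltzmann exploration loses a factor of $2$ at radius zero, and an unbounded factor as the radius approaches one.

**Related Work** Hussain et al. (2024) prove that Boltzmann Q-Learning converges once the exploration rate $T$ exceeds the influence bound times the degree, and that its rest points are $O(T\ln n)$-Nash Equilibria. Wang (2026) gives a sharp spectral threshold for uniqueness and contraction in logit systems. Both works fix the Boltzmann rule and concern convergence to a point.

Impossibility results for broad families of dynamics include those of Hart and Mas-Colell (2003), Milionis et al. (2023) and Toonsi and Shamma (2023). These obstruct convergence to exact or sufficiently accurate Nash Equilibria. Our learners may have very inaccurate rest points, and need only stay near them.

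The closest static result is due to Epasto et al. (2020). They show that a selection rule with additive loss $\varepsilon$ has $(\ell_\infty,\ell_1)$-Lipschitz constant $\Omega(\ln n/\varepsilon)$. Combined with our Corollary 3.4, this gives the order of growth in Theorem 4.1 at radius zero. Positive radii require control of a rule at a single finite scale, which is weaker than a Lipschitz condition.

Several ingredients are borrowed. Unstable rings of agents go back to Jordan (1993). Our spreading estimate follows the subsolution method of Aronson and Weinberger (1978). Forcing a strategy by means of a zero-sum partner is familiar from Daskalakis et al. (2009). Lemma B.1 uses the exchangeable pairs of Stein (1986), in the manner of stability arguments in data analysis (Bassily et al., 2016). Logit responses with uniformly distributed precision appear in Rogers et al. (2009), and the log-mean-exp value in Section 4 is the mellowmax operator of Asadi and Littman (2017).

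## 2. Preliminaries

A network game has finitely many agents, each with $n\ge2$ actions. Agent $k$ plays a strategy $\mathbf x_k$ in the simplex $\Delta\subset\mathbb R^n$. Each edge $(k,l)$ carries matrices $A^{kl}$ and $A^{lk}$, and we say that $k$ *responds to* $l$ if $A^{kl}\neq0$. The reward vector of agent $k$ is
$$r_k(\mathbf x)=\sum_l A^{kl}\mathbf x_l,$$
and her payoff is $\langle\mathbf x_k,r_k(\mathbf x)\rangle$. We write $\mathbf 1$ for the all-ones vector and $\mathbf u=\mathbf 1/n$.

**Definition 2.1** (Approximate Nash Equilibrium). A joint strategy $\mathbf x$ is an *$\varepsilon$-Nash Equilibrium* if $\max_i r_{ki}(\mathbf x)-\langle\mathbf x_k,r_k(\mathbf x)\rangle\le\varepsilon$ for all $k$. The least such $\varepsilon$ is the *exploitability* of $\mathbf x$.

Deviations here range over the whole simplex. The following is the standing assumption of Hussain et al. (2023).

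**Assumption 2.2.** The game has exactly one Nash Equilibrium, and this equilibrium is interior.

Let $\mathcal B$ be the class of games which satisfy Assumption 2.2 and have $r_{ki}(\mathbf x)\in[0,1]$ for all $k,i,\mathbf x$.

**Influence** A general rule may give an action probability zero, so we measure distance in total variation:
$$\mathrm{TV}(p,p')=\tfrac12\|p-p'\|_1=\max_{w\in\{0,1\}^n}w^\top(p'-p),\qquad \mathrm{dist}(\mathbf x,\mathbf x')=\max_k\mathrm{TV}(\mathbf x_k,\mathbf x_k').$$

**Definition 2.3** (Total Influence). The *total influence* of a game is $\max_{k,i,\mathbf x,\mathbf x'}|r_{ki}(\mathbf x)-r_{ki}(\mathbf x')|$. For $\kappa>0$, the class $\mathcal G_\kappa$ consists of all network games with total influence at most $\kappa$.

This is the influence bound of Hussain et al. (2023), except that all opponents may change action together. Clearly $\mathcal B\subset\mathcal G_1$. The range of $r_{ki}$ is the sum over $l$ of the ranges of the $i$-th rows of the $A^{kl}$, so games in $\mathcal G_\kappa$ satisfy
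$$\|r_k(\mathbf x)-r_k(\mathbf x')\|_\infty\le\kappa\,\mathrm{dist}(\mathbf x,\mathbf x').\tag{1}$$

**Learning Model** An *exploration rule* is any $C^1$ map $\sigma:\mathbb R^n\to\Delta$. Agents follow
$$\dot Q_k=r_k(\mathbf x)-Q_k,\qquad \mathbf x_k=\sigma(Q_k).\tag{QL}$$
The Boltzmann rule is $B_T(q)_i=e^{q_i/T}/\sum_je^{q_j/T}$. For this rule, (QL) is the smooth Q-Learning dynamic (Tuyls et al., 2006) with common exploration rate $T$, up to a rescaling of time, and its rest points are the Quantal Response Equilibria.

A rest point $\bar Q$ always exists by Brouwer's theorem, and we write $\bar{\mathbf x}$ for its joint strategy. Forward trajectories are bounded. A solution defined for all $t\in\mathbb R$ is called *entire*. Every bounded entire solution satisfies
$$Q_k=\mathcal K\,r_k(\mathbf x(\cdot)),\qquad\text{where }(\mathcal K\varphi)(t)=\int_0^\infty e^{-t'}\varphi(t-t')\,dt'.\tag{2}$$

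**Definition 2.4** (Radius and Exploitability of a Rule). For a class $\mathcal G$ of games, $\mathrm{Rad}(\sigma,\mathcal G)$ is the supremum, over games in $\mathcal G$ and trajectories of (QL), of
$$\inf_{\text{rest points}}\ \limsup_{t\to\infty}\ \mathrm{dist}(\mathbf x(t),\bar{\mathbf x}).$$
The quantity $\mathrm{Expl}(\sigma,\mathcal G)$ is the supremum of the exploitability of $\bar{\mathbf x}$, over games in $\mathcal G$ and their rest points.

We compare these with two static properties of the rule,
$$\omega_\sigma(h)=\sup_{\|q-q'\|_\infty\le h}\mathrm{TV}(\sigma(q),\sigma(q')),\qquad \mathrm{loss}_\sigma(q)=\max_iq_i-\langle\sigma(q),q\rangle .$$
For the Boltzmann rule,
$$\omega_{B_T}(h)=\tanh\frac{h}{2T},\qquad \mathrm{loss}_{B_T}(q)\le T\ln n.\tag{3}$$
Indeed, the log-odds of any set of actions change by at most $2h/T$. The resulting change in probability is largest when they pass from $-h/T$ to $h/T$, which can be arranged. The second bound holds because $B_T(q)$ maximises expected reward plus $T$ times entropy.

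## 3. Limits on Convergence and Performance

We first show that the sensitivity of a rule can always be turned into non-convergence. We then show that an insensitive rule must perform badly. Full proofs are in the appendices.

**Convergence** Our games fail to converge in the following sense.

**Definition 3.1** (Repelling Game). A game is *$d$-repelling* for $\sigma$ if

1. (QL) has exactly one rest point;
2. that rest point is hyperbolic and has an eigenvalue with positive real part;
3. every other bounded entire solution has $\sup_t\mathrm{dist}(\mathbf x(t),\bar{\mathbf x})>d$.

In the next theorem, $\mathcal A$ lists the base rewards $q$ and the directions $v$ that we are allowed to use.

**Theorem 3.2.** *Let $\sigma$ be an exploration rule, $d\in(0,1]$ and $\mathcal A\subset\mathbb R^n\times\mathbb R^n$. Suppose that for every $s\in(0,d]$ there is $(q,v)\in\mathcal A$ with*
$$\mathrm{TV}(\sigma(q),\sigma(q+sv))>s.\tag{4}$$
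*Then there is a $d$-repelling game in which each agent responds to at most two others. The reward vectors of each agent lie in a segment $q+Zv$, for some $(q,v)\in\mathcal A$ and some interval $Z\subset[-3,3]$ of length at most $1$.*

We outline the construction. A long ring with one reversed link has a single, unstable rest point. Its oscillation may be small and fast, and downstream learners would then average it away. We therefore feed it to two agents with opposite signs, at a point where their response is convex. Their mean output never falls below its rest value and sometimes exceeds it. A chain of agents spreads each such pulse into a long plateau. On a plateau, Q-values have time to catch up with rewards, so (4) lets further agents raise its height until it exceeds $d$.

**Lemma 3.3.** *In a $d$-repelling game, $\limsup_{t\to\infty}\mathrm{dist}(\mathbf x(t),\bar{\mathbf x})>d$ for Lebesgue-almost every $Q(0)$. All games on the same network with sufficiently close payoffs are also $d$-repelling.*

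Together with a contraction argument, these results locate the radius of any rule.

**Corollary 3.4.** *For every exploration rule,*
$$\inf\{s>0:\omega_\sigma(\kappa s)\le s\}\ \le\ \mathrm{Rad}(\sigma,\mathcal G_\kappa)\ \le\ \sup\{s\ge0:\omega_\sigma(\kappa s)\ge s\}.$$
*The two sides agree when $\omega_\sigma$ is strictly concave.*

**Performance** We can now state the trade-off under Assumption 2.2.

**Theorem 3.5.** *There is an absolute constant $C$ such that the following hold for all $n\ge3$.*

*(i) For every exploration rule $\sigma$ and every $d\in(0,1]$, either $\mathcal B$ contains a $d$-repelling game in which each agent responds to at most three others, or $\mathrm{Expl}(\sigma,\mathcal B)\ge1-d-C\ln\ln n/\ln n$. Consequently,*
$$\mathrm{Rad}(\sigma,\mathcal B)+\mathrm{Expl}(\sigma,\mathcal B)\ \ge\ 1-C\,\frac{\ln\ln n}{\ln n}.$$

*(ii) For $d\in[0,1]$ and $T>0$, the smoothed $\varepsilon$-greedy rule $(1-d)\mathbf u+dB_T$ has radius at most $d$ and exploitability at most $1-d+T\ln n$ on $\mathcal B$.*

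*(iii) Some rule has radius $0$ and exploitability at most $1-1/(2\ln n)$ on $\mathcal B$.*

The games of Theorem 3.2 need not satisfy Assumption 2.2. To enforce it, we give each agent a partner who is almost indifferent between her own actions. At a Nash Equilibrium, the partner reacts fully to her tiny incentives and forces the agent to play uniformly. Under a continuous rule she hardly reacts at all.

**Lemma 3.6.** *Fix a rule and let $n\ge5$. Suppose that in a game $\Gamma$ the reward vectors of each agent lie in a segment of $\ell_\infty$-length less than $1/2$, contained in $[2/n,1-2/n]^n$. Then one can attach a new partner to each agent to obtain a game $\Gamma_0$ such that:*

*(a) the bounded entire solutions of $\Gamma_0$ are those of $\Gamma$ with all partners at $Q=\frac12\mathbf 1$, and $\Gamma_0$ is $d$-repelling whenever $\Gamma$ is;*

*(b) $\Gamma_0$ is a limit of games in $\mathcal B$ which differ from it only on the new edges.*

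If the first alternative in Theorem 3.5(i) fails, the rule must therefore be insensitive at some scale $s\le d$. We then draw rewards from a staircase on which higher levels are increasingly rare. The top level is almost always occupied, but an insensitive rule can place little more than mass $s$ above the bottom level.

**Discussion.** The guarantee in (ii) uses nothing about the dynamics, since any two outputs of that rule are within distance $d$. Part (i) shows that, for large $n$, no analysis of any smooth rule can improve appreciably on this elementary guarantee. Assumption 2.2 does not change this conclusion.

These are statements about a rule chosen for a whole class of games. The two worst cases may occur in different games, and the number of agents in our construction depends on the rule. The error term also decays slowly, although (iii) shows that this is unavoidable.

## 4. Bounded Influence Gives an Exact Frontier

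In $\mathcal B$, opponents can move a reward across its entire range. We now consider $\mathcal G_\kappa$, where differences between actions may be much larger than the influence of other agents. The best trade-off is no longer a straight line. Define
$$\Lambda(b)=\frac{\ln\cosh b}{b}=\int_0^1\tanh(\theta b)\,d\theta .$$
This function is strictly concave and increases from $0$ to $1$ on $[0,\infty)$. For $d=\Lambda(b)$, put
$$F(d)=\frac{d}{2b}=\frac{\ln\cosh b}{2b^2},\qquad F(0)=\frac14 .$$
Since $\tanh(y)/y$ decreases, $F$ is continuous and decreasing on $[0,1)$. Near zero, $F(d)=\frac14-O(d^2)$.

**Theorem 4.1.** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$, $\kappa>0$ and $d\in[0,1)$,*
$$F(d)(\ln n-4\ln\ln n)-2\ \le\ \frac1\kappa\,\inf\{\mathrm{Expl}(\sigma,\mathcal G_\kappa):\mathrm{Rad}(\sigma,\mathcal G_\kappa)\le d\}\ \le\ F(d)\ln n,$$
*where the infimum is over all exploration rules. The upper bound is achieved by*
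$$\sigma(q)=\int_0^1B_T(\theta q)\,d\theta,\qquad T=\kappa F(d).\tag{5}$$

To play (5), an agent draws an inverse temperature uniformly from $[0,1/T]$ and samples from the corresponding Boltzmann distribution. Taking $d=0$, the price of guaranteed convergence on $\mathcal G_\kappa$ is $(\frac14+o(1))\kappa\ln n$.

## 5. Boltzmann Exploration Misses Both Frontiers

We now place the usual rule against the two lower bounds. Let $F_B(d)=d/(2\operatorname{artanh}d)$, with $F_B(0)=1/2$.

**Proposition 5.1.** *(i) As $n\to\infty$,*
$$\inf_{T>0}\max\{\mathrm{Rad}(B_T,\mathcal B),\mathrm{Expl}(B_T,\mathcal B)\}\to1 .$$

*(ii) $\mathrm{Rad}(B_T,\mathcal G_\kappa)$ is the largest solution of $d=\tanh(\kappa d/2T)$. For $d\in[0,1)$, the least exploitability on $\mathcal G_\kappa$ of a Boltzmann rule with radius at most $d$ is $(1+o(1))\kappa F_B(d)\ln n$ as $n\to\infty$. The ratio $F_B(d)/F(d)$ is at least $2$, and tends to infinity as $d\to1$.*

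**Bounded Rewards** On $\mathcal B$, the smoothed $\varepsilon$-greedy rule can hold both radius and exploitability to about $1/2$. With many actions, no Boltzmann temperature holds both below $0.99$.

**Bounded Influence** The following values are computed from the formulas above.

| Radius $d$ | $0$ | $0.5$ | $0.9$ | $0.99$ |
|---|---|---|---|---|
| Optimal coefficient $F(d)$ | $0.250$ | $0.205$ | $0.065$ | $0.007$ |
| Boltzmann coefficient $F_B(d)$ | $0.500$ | $0.455$ | $0.306$ | $0.187$ |

## 6. Conclusion

In the worst case over network games, no smooth exploration rule removes the conflict between convergence and performance in Q-Learning. With bounded rewards and a unique, interior Nash Equilibrium, the optimal trade-off approaches a straight line as the number of actions grows. With bounded influence alone, it is given to leading order by the curve $F$. In both classes, changing the rule gains more than tuning the Boltzmann temperature can.

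We have not closed the factor $\ln\ln n$ between parts (i) and (iii) of Theorem 3.5. Our results also leave open the trade-off for a fixed number of agents, and for rules which vary over time or between agents.

## A. Proofs on Convergence

We use a standard *isolation* property. Let $H$ be the Jacobian at a hyperbolic rest point $\bar Q$. By variation of constants, there is $c_H$ such that every bounded entire solution of $\dot y=Hy+\varphi(t)$ has $\sup\|y\|\le c_H\sup\|\varphi\|$. Let $V$ be an open ball around $\bar Q$ on which the Jacobian is within $1/(4c_H)$ of $H$. For nearby payoffs, it is within $1/(2c_H)$ of $H$ on $V$. Applying the estimate to the difference of two solutions shows that, for all these payoffs, $V$ contains at most one entire solution.

*Proof of Lemma 3.3.* Suppose a trajectory has $\limsup\mathrm{dist}(\mathbf x(t),\bar{\mathbf x})\le d$. Its limit set is a union of bounded entire solutions which stay within distance $d$, so it equals $\{\bar Q\}$. The trajectory therefore lies on the stable manifold of $\bar Q$. This is an immersed $C^1$ manifold of positive codimension, so it has measure zero.

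Now let games $\Gamma_j$ converge to the given game. By (2), their bounded entire solutions lie in a common compact set. Their rest points can accumulate only at $\bar Q$, so for large $j$ they lie in $V$. By isolation there is exactly one. Its Jacobian tends to $H$, so it is hyperbolic and unstable.

Suppose infinitely many $\Gamma_j$ had another bounded entire solution staying within distance $d$ of their rest point. Shift time so that this solution is outside $V$ at $t=0$. A subsequence converges to a bounded entire solution of the given game which differs from $\bar Q$ and stays within distance $d$. This contradicts Definition 3.1. ∎

*Proof of Theorem 3.2.* A reward $c+(w^\top\mathbf x_l-\zeta)v$ is produced by the matrix $A^{kl}=(c-\zeta v)\mathbf 1^\top+vw^\top$. All our rewards have this form or are the average of two such expressions. The matrices in the reverse direction are zero.

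**Step 1: an amplifying response.** Apply (4) with $s=d$. This gives $(q_0,v_0)\in\mathcal A$ and $w\in\{0,1\}^n$ such that $f(z)=w^\top\sigma(q_0+zv_0)$ has $f'>1$ somewhere in $(0,d)$. Let $(a,b)$ be the component of $\{f'>1\}$ containing that point. As $0\le f\le1$, we have $b-a\le1$, and so $f'(a)=f'(b)=1$.

Let $z^*\in(a,b)\subset(-1,2)$ maximise $f'$ on $[a,b]$. The mean slopes of $f$ on $[a,z^*]$ and $[z^*,b]$ lie strictly between $1$ and $f'(z^*)$. Choose $p$ larger than both mean slopes and smaller than $f'(z^*)$. Put
$$c=q_0+z^*v_0,\qquad v=v_0/p,\qquad g(z)=w^\top\sigma(c+zv)-w^\top\sigma(c).$$
Then $|g|\le1$ and $\gamma:=g'(0)>1$. The function $g$ is strictly increasing on $[p(a-z^*),p(b-z^*)]$, and $g(z)/z<1$ at both endpoints. Hence there are $-1\le z_-<0<z_+\le1$ such that $g$ is strictly increasing on $[z_-,z_+]$ and
$$g(z_\pm)=z_\pm,\qquad g(z)/z>1\quad\text{on }(z_-,z_+)\setminus\{0\}.\tag{6}$$

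For small $\mu>0$, the function $g(z)-z-\mu z(z-z_-)$ vanishes at both ends of $[z_-,0]$ and has a negative minimum at an interior point $z^\circ$. Comparing its values at $z^\circ$ and $z^\circ\pm y$ gives
$$h(y):=\tfrac12\big(g(z^\circ+y)+g(z^\circ-y)\big)-g(z^\circ)\ \ge\ \mu y^2\tag{7}$$
whenever $z^\circ\pm y\in[z_-,0]$. Fix $\rho_0\in(0,\min\{z_+,|z_-|\}]$ so small that $z^\circ\pm\rho_0\in[z_-,0]$ and $h\le z_+$ on $[-\rho_0,\rho_0]$.

**Step 2: the ring.** Write $o_l=w^\top\mathbf x_l-w^\top\sigma(c)$. For $\rho\in[\rho_0/2,\rho_0]$, give agents $1,\dots,L$ the rewards
$$r_1=c-\rho\,o_Lv,\qquad r_k=c+o_{k-1}v\quad(2\le k\le L).$$
By (2), a bounded entire solution has $Q_k=c+z_kv$, where
$$z_1=-\rho\,\mathcal Kg(z_L),\qquad z_k=\mathcal Kg(z_{k-1}).$$
Thus $|z_1|\le\rho$ and $|\dot z_1|\le2$, and by induction every $z_k$ stays in $[z_-,z_+]$. On this interval $g$ preserves signs. At a rest point, $z_1,\dots,z_L$ and $-z_1$ therefore all have the same sign, so they all vanish.

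The eigenvalues of the Jacobian at this rest point are $-1$ and the roots of $(\lambda+1)^L=-\rho\gamma^L$. The roots have real parts
$$-1+\rho^{1/L}\gamma\cos\frac{(2j+1)\pi}{L},\qquad j=0,\dots,L-1.$$
Choose $L\ge3$ with $(\rho_0/2)^{1/L}\gamma\cos(\pi/L)>1$. Then choose $\rho$ to avoid the finitely many values at which a real part is zero. The rest point is now hyperbolic and unstable.

Since $g$ is Lipschitz on $[z_-,z_+]$, each $\sup|z_k|$ is at most a constant times $\sup|z_1|$. By isolation, there is $\theta>0$ such that every bounded entire solution other than the rest point has
$$|z_1(t_0)|>\theta\quad\text{for some }t_0.\tag{8}$$

Every agent added from now on responds only to earlier agents. By (2), her bounded entire solution is determined by that of the ring. She contributes only the eigenvalue $-1$ to the Jacobian. Properties 1 and 2 of Definition 3.1 therefore persist, as does (8).

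**Step 3: a signal of one sign.** Add two agents with rewards $c+(z^\circ\mp\rho\,o_L)v$. Along a bounded entire solution their Q-values are $c+(z^\circ\pm z_1)v$. Denote their strategies by $\mathbf x_\pm$.

Next add a chain of agents. The first has reward
$$c+\Big(\tfrac12w^\top\mathbf x_++\tfrac12w^\top\mathbf x_--w^\top\sigma(c+z^\circ v)\Big)v .$$
Each later one has reward $c+o_lv$, where $l$ is her predecessor. The Q-values along the chain are $c+y_jv$, with
$$y_1=\mathcal Kh(z_1),\qquad y_{j+1}=\mathcal Kg(y_j).$$
By (6) and (7), all $y_j$ take values in $[0,z_+]$. They vanish at the rest point.

For any other bounded entire solution, (8) gives $|z_1|\ge\theta/2$ on $[t_0-\theta/4,t_0]$. Hence
$$y_1(t)\ge\theta_1e^{-(t-t_0)}\quad\text{for }t\ge t_0,\qquad\text{where }\theta_1=\tfrac14\mu\theta^2(1-e^{-\theta/4}).\tag{9}$$

**Step 4: from a pulse to a plateau.** Let $Y=1-X$, where $X$ is exponential with mean $1$. For $W\ge2$, let $\psi(t)=\max\{1-t^2/W^2,0\}$. We claim that
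$$\psi(t)\le(1+24/W)\,\mathbb E\psi(t+Y).\tag{10}$$
We may assume $|t|<W$. Since $\mathbb EY=0$ and $\mathbb EY^2=1$, we have $\mathbb E\psi(t+Y)\ge\psi(t)-W^{-2}$. The events $Y\in[\frac12,1]$ and $Y\in[-1,-\frac12]$ each have probability more than $1/12$. On one of them $|t+Y|\le W-\frac12$, so that $\psi(t+Y)\ge1/(2W)$. Thus $W^{-2}\le(24/W)\mathbb E\psi(t+Y)$, which proves (10).

Fix $\tau>0$ and $\eta\in(0,z_+)$, and put $a^*=z_+-\eta/2$. By (6) and $\gamma>1$, there is $\nu>1$ with $g(y)\ge\nu^2y$ on $[0,a^*]$. Take $W$ so large that $1+24/W\le\nu$ and $a^*\psi\ge z_+-\eta$ on $[-\tau/2,\tau/2]$.

Suppose that $y_j(t)\ge a_j\psi(t-t_j)$ for all $t$, with $0<a_j\le a^*$. By monotonicity of $g$ and (10),
$$y_{j+1}(t+1)=\mathbb E\,g(y_j(t+Y))\ge\nu^2a_j\,\mathbb E\psi(t-t_j+Y)\ge\nu a_j\psi(t-t_j).$$
So the same bound holds for $y_{j+1}$, with $a_{j+1}=\min\{\nu a_j,a^*\}$ and $t_{j+1}=t_j+1$. By (9), the induction starts with $a_1=\min\{a^*,\theta_1e^{-2W}\}$ and $t_1=t_0+W$.

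After a number of steps which does not depend on the solution, $a_j=a^*$. Then $z_+-\eta\le y_j\le g(y_j)\le z_+$ on an interval of length $\tau$.

**Step 5: raising the plateau.** Call $s\in(0,1]$ *reachable* if the following holds for all $\tau,\eta>0$. One can append agents to the ring, subject to the restrictions in the theorem, and find an agent $l$ and $w'\in\{0,1\}^n$ such that, along every bounded entire solution other than the rest point, the signal
$$o(t)=w'^\top(\mathbf x_l(t)-\bar{\mathbf x}_l)$$
is within $\eta$ of $s$ on some interval of length $\tau$. Step 4 shows that $z_+$ is reachable.

Let $s$ be reachable, let $(q,v')\in\mathcal A$, and suppose that $s'=\mathrm{TV}(\sigma(q),\sigma(q+sv'))$ is positive. Append an agent with reward $q+o\,v'$. Her Q-value is $q+(\mathcal Ko)v'$, which equals $q$ at the rest point. On the second half of the interval above,
$$|\mathcal Ko-s|\le\eta+2e^{-\tau/2}.$$
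Choose $w''\in\{0,1\}^n$ with $w''^\top(\sigma(q+sv')-\sigma(q))=s'$. As $\sigma$ is continuous and $\tau,\eta$ are arbitrary, $s'$ is reachable.

Let $s^*$ be the supremum of the reachable levels. If $s^*\le d$, choose $(q,v')$ satisfying (4) at $s^*$. For reachable $s$ close enough to $s^*$ we obtain $s'>s^*$, a contradiction. Hence some $s>d$ is reachable, and taking $\eta<s-d$ gives property 3 of Definition 3.1.

Finally, the rewards in Steps 2 and 3 have the form $q_0+(z^*+z/p)v_0$, with $z$ in a subinterval of $[-1,1]$ of length at most $1$. Those in Step 5 have the form $q+zv'$, with $z$ in such an interval. This gives the stated restriction on rewards. ∎

*Proof of Corollary 3.4.* If $d>0$ is smaller than the left side, then Theorem 3.2 applies with $\mathcal A=\mathbb R^n\times[-\kappa,\kappa]^n$. The resulting game lies in $\mathcal G_\kappa$, and Lemma 3.3 gives the lower bound.

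For the upper bound, take any trajectory and any rest point, and let $s=\limsup\mathrm{dist}(\mathbf x(t),\bar{\mathbf x})$. By (1) and (QL), $\limsup\|Q_k(t)-\bar Q_k\|_\infty\le\kappa s$ for every $k$. Pass to a sequence of times along which the distance tends to $s$ and $Q(t)$ converges. Continuity of $\sigma$ gives $s\le\omega_\sigma(\kappa s)$.

If $\omega_\sigma$ is strictly concave, then $\omega_\sigma(\kappa s)/s$ is strictly decreasing, so the two bounds agree. ∎

## B. Proofs on Performance

*Proof of Lemma 3.6.* Let $p=\sigma(\frac12\mathbf 1)$, and label the actions so that $p_1+p_2\le2/n$. Fix an agent $k$ whose reward segment has endpoints $a^1,a^2$. Define a matrix $M_0$ with columns
$$m^1=\tfrac12\mathbf 1-a^1,\qquad m^2=\tfrac12\mathbf 1-a^2,\qquad m^j=-\frac{p_1m^1+p_2m^2}{1-p_1-p_2}\quad(j\ge3).$$
Then $M_0p=0$, and $\|m^j\|_\infty\le1/(n-2)<2/n$ for $j\ge3$. In $\Gamma_0$, the partner $k'$ has constant reward $\frac12\mathbf 1$, and agent $k$ receives the extra reward $M_0\mathbf x_{k'}$.

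On a bounded entire solution each partner plays $p$, so the extra rewards vanish. The Jacobian is block triangular and gains only the eigenvalue $-1$. This proves (a).

For $r$ in the segment of agent $k$, every vector $r+m^j$ lies in $(0,1)^n$. For $j\le2$ this is because $\|r-a^j\|_\infty<1/2$. For $j\ge3$ it is because $r\in[2/n,1-2/n]^n$. So all rewards of $\Gamma_0$, and of nearby games, lie in $(0,1)$.

We now perturb $M_0$, working in the $(n-1)$-dimensional space $\mathbb R^n/\mathbb R\mathbf 1$. Keep $m^1$ fixed, and also keep $m^2$ fixed if its image differs from that of $m^1$. Move the other columns slightly so that the $n$ images are affinely independent. Then dilate the columns slightly about their barycentre. This gives $M$, arbitrarily close to $M_0$, whose columns span a simplex containing the image of $[m^1,m^2]$ in its interior. Consequently:

- the bilinear form $(x,y)\mapsto x^\top My$ is nondegenerate on vectors with coordinate sum zero;
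- for each $r$ in the segment of agent $k$, there is a unique $y^*\in\Delta$ with $r+My^*\in\mathbb R\mathbf 1$, and it is interior.

Replace $M_0$ by $M$, and give the partner the reward $\frac12\mathbf 1-\eta M^\top(\mathbf x_k-\mathbf u)$, with $\eta>0$ small. Do this for every $k$.

Consider a Nash Equilibrium of the new game. Let $r$ be the reward of $k$ from her original edges, with corresponding $y^*$. Her full reward vector is $M(\mathbf x_{k'}-y^*)$ plus a multiple of $\mathbf 1$. She does not gain by switching to $\mathbf u$, so
$$(\mathbf x_k-\mathbf u)^\top M(\mathbf x_{k'}-y^*)\ge0 .$$
Her partner does not gain by switching to $y^*$, which gives the reverse inequality. Thus $\mathbf u$ and $y^*$ are also best replies. Both are interior, so $M(\mathbf x_{k'}-y^*)$ and $M^\top(\mathbf x_k-\mathbf u)$ are multiples of $\mathbf 1$. Nondegeneracy gives $\mathbf x_k=\mathbf u$ and $\mathbf x_{k'}=y^*$.

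All original agents therefore play $\mathbf u$. This determines each $r$, and hence the strategy of each partner. A Nash Equilibrium exists, so there is exactly one, and it is interior. This proves (b). ∎

Apply the lemma to two agents who both have a constant reward $q$. The rest points of the approximating games converge to the only rest point of $\Gamma_0$, at which these agents play $\sigma(q)$. Hence, for $n\ge5$,
$$\mathrm{Expl}(\sigma,\mathcal B)\ge\mathrm{loss}_\sigma(q)\qquad\text{for all }q\in[2/n,1-2/n]^n.\tag{11}$$

**Lemma B.1.** *Let $J,J'$ be finitely supported random vectors in $\mathbb R^n$ such that $(J,J')$ and $(J',J)$ have the same law. Let $P$ be a map into $\Delta$. If $\|J-J'\|_\infty\le1$ and $\mathrm{TV}(P(J),P(J'))\le s$ almost surely, then $\mathbb E\langle P(J),J-J'\rangle\le s$.*

*Proof.* By symmetry, the left side equals $\frac12\mathbb E\langle P(J)-P(J'),J-J'\rangle$. This is at most $\frac12\mathbb E\|P(J)-P(J')\|_1\le s$. ∎

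*Proof of Theorem 3.5.* Write $\ell=\ln n$.

(i) By enlarging $C$, we may assume that $n$ is large. Put $U=\ln\ell$, $\xi=1/(1+\ell)$ and
$$\mathcal A=\{(q,v):q\in[\xi,1-\xi]^n,\ |v_i|\le\tfrac14\min\{q_i,1-q_i\}\text{ for all }i\}.\tag{12}$$
The segments in Theorem 3.2 then have length at most $1/8$ and lie in $[\xi/4,1-\xi/4]^n\subset[2/n,1-2/n]^n$. If the hypothesis of that theorem holds, Lemmas 3.6 and 3.3 give a $d$-repelling game in $\mathcal B$, in which each agent responds to at most three others.

Otherwise, there is $s_0\in(0,d]$ with $\mathrm{TV}(\sigma(q),\sigma(q+s_0v))\le s_0$ for all $(q,v)\in\mathcal A$. Let $\chi(y)=1/(1+e^{-y})$, applied coordinatewise. It maps $[-U,U]^n$ onto $[\xi,1-\xi]^n$. If $|y_i-y_i'|\le s_0/5$, then $\chi$ and $1-\chi$ each change by a factor of at most $e^{s_0/5}\le1+s_0/4$. It follows that, for $y,y'\in[-U,U]^n$,
$$\|y-y'\|_\infty\le s/5\quad\Longrightarrow\quad\mathrm{TV}\big(\sigma(\chi(y)),\sigma(\chi(y'))\big)\le s\tag{13}$$
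holds with $s=s_0$. By subdividing segments, (13) also holds for every positive integer multiple of $s_0$. We may therefore fix $s\in[1/\ell,d+1/\ell]$ satisfying (13).

Let $m=\lceil10U/s\rceil$ and $\beta=n^{1/(4m)}$. Note that $m\le10U\ell+1$ and $sm\le10U+2$. Define a law on $\{0,\dots,m\}$ by
$$\pi_j=n^{-1/2}\beta^{-j}\quad(1\le j\le m),\qquad \pi_0=1-\sum_{j\ge1}\pi_j\ge\tfrac12 .$$
For $1\le j\le m$, give each of the pairs $(j,j-1)$ and $(j-1,j)$ probability $\pi_j\beta/(\beta+1)$. For $0<j<m$, the two pairs with first entry $j$ have total mass exactly $\pi_j$. Put the remaining mass on $(0,0)$ and $(m,m)$, so that both marginals are $\pi$.

Let $(J_i,J_i')$, $1\le i\le n$, be independent pairs with this symmetric law. Then
$$\mathbb E[J_i-J_i'\mid J]\ \ge\ \begin{cases}\dfrac{\beta-1}{\beta+1},&J_i>0,\\[2mm]-n^{-1/2},&J_i=0.\end{cases}$$
Set $q_i=\chi(-U+2UJ_i/m)$, and let $\mu=\mathbb E\sum_{i:J_i>0}\sigma(q)_i$. Since $2U/m\le s/5$, Lemma B.1 and (13) give $\frac{\beta-1}{\beta+1}\mu\le s+n^{-1/2}$. Also $\frac{\beta+1}{\beta-1}\le1+2/\ln\beta=1+8m/\ell$. Therefore
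$$\mu\le(s+n^{-1/2})(1+8m/\ell)\le d+O(U/\ell).$$

We have $\mathbb E\langle\sigma(q),q\rangle\le\xi+\mu$. As $\pi_m=n^{-3/4}$, some coordinate of $q$ equals $1-\xi$, except with probability at most $\exp(-n^{1/4})$. Hence
$$\mathbb E\,\mathrm{loss}_\sigma(q)\ge1-2\xi-\exp(-n^{1/4})-\mu\ge1-d-O(U/\ell).$$
By (11), this proves the second alternative.

If $\mathrm{Rad}(\sigma,\mathcal B)<d$, then no game in $\mathcal B$ is $d$-repelling, by Lemma 3.3. Letting $d$ decrease to the radius gives the bound on the sum, which is trivial when the radius is $1$.

(ii) Any two outputs of this rule are within distance $d$. By (3), its loss on $[0,1]^n$ is at most $1-d+dT\ln n$.

(iii) Take $\sigma=(1-1/\ell)\mathbf u+(1/\ell)B_{1/(2\ell)}$. By (3), $\omega_\sigma(s)=\tanh(\ell s)/\ell<s$ for $s>0$. Since $\mathcal B\subset\mathcal G_1$, Corollary 3.4 gives radius zero. The loss on $[0,1]^n$ is at most $1-1/\ell+1/(2\ell)$. ∎

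## C. Proofs on the Frontier and the Boltzmann Rule

Again write $\ell=\ln n$. Games with constant rewards belong to $\mathcal G_\kappa$, so $\mathrm{Expl}(\sigma,\mathcal G_\kappa)=\sup_q\mathrm{loss}_\sigma(q)$.

*Proof of Theorem 4.1.* **Upper bound.** For the rule (5),
$$\langle\sigma(q),q\rangle=T\int_0^1\frac{d}{d\theta}\ln\sum_ie^{\theta q_i/T}\,d\theta=T\ln\Big(\frac1n\sum_ie^{q_i/T}\Big)\ge\max_iq_i-T\ell .$$
By (3), $\omega_\sigma(\kappa s)\le\Lambda(\kappa s/2T)$. If $d=\Lambda(b)>0$, the right side is $\Lambda(sb/d)$, which is less than $s$ for $s>d$ by strict concavity. If $d=0$, it is $\Lambda(2s)$, which is less than $s$ for all $s>0$. Corollary 3.4 gives radius at most $d$.

**Lower bound.** Let $\sigma$ have radius at most $d$, and fix $d'\in(d,1)$. By Corollary 3.4, $\omega_\sigma(\kappa s)\le s$ for some $s\in(0,d']$. This inequality passes to integer multiples of $s$, so we may assume
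$$1/\ell\le s\le\max\{d',2/\ell\}<1 .$$

Let $S\in\mathbb Z^n$ be the sum of $m$ independent uniform vectors in $\{-1,1\}^n$, with $m$ chosen below. Obtain $S'$ by negating one summand, chosen uniformly. Apply Lemma B.1 with $J=S/2$, $J'=S'/2$ and $P(J)=\sigma(\kappa sJ)$. As $\mathbb E[J-J'\mid J]=S/m$, we get $\mathbb E\langle P(J),S\rangle\le ms$. Hence
$$\mathrm{Expl}(\sigma,\mathcal G_\kappa)\ge\frac{\kappa s}{2}\Big(\mathbb E\max_iS_i-ms\Big).\tag{14}$$

Write $s=\Lambda(b)$ and $a=\tanh b>s$. The function $I(y)=\frac12[(1+y)\ln(1+y)+(1-y)\ln(1-y)]$ is increasing on $[0,1]$, with $y^2/2\le I(y)\le y$. Moreover,
$$I(a)=ab-\ln\cosh b=b(a-s).$$
Put $\lambda=\ell-4\ln\ell$ and $m=\lfloor\lambda/I(a)\rfloor$. Then $m\le2\ell^3$ and, for large $n$, $am\ge\lambda-1\ge2$.

Let $S^\circ\in(am-2,am]$ be an integer with the parity of $m$. The standard estimate for binomial coefficients gives
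$$\Pr(S_i=S^\circ)\ge\frac{e^{-mI(S^\circ/m)}}{m+1}\ge\frac{e^{-\lambda}}{3\ell^3}=\frac{\ell}{3n}.$$
The coordinates are independent, so for large $n$,
$$\mathbb E\max_iS_i\ge S^\circ-2me^{-\ell/3}\ge am-3 .$$
Since $m(a-s)\ge\lambda/b-1$, inequality (14) yields
$$\mathrm{Expl}(\sigma,\mathcal G_\kappa)\ge\kappa\big(F(s)\lambda-2s\big).$$

If $s\le d'$, the bracket is at least $F(d')\lambda-2$. If $s\le2/\ell$, it is $\lambda/4-O(1/\ell)$, which is again at least $F(d')\lambda-2$ for large $n$. None of the conditions on $n$ depends on $\sigma$, $\kappa$ or $d'$. Letting $d'\downarrow d$ completes the proof. ∎

*Proof of Proposition 5.1.* (i) Both quantities are at most $1$. Suppose first that $T\ge2/\ell$, and take $q=(1-\frac2n,\frac2n,\dots,\frac2n)$. The best action has probability at most $e^{1/T}/n\le n^{-1/2}$. By (11), the exploitability is at least $(1-4/n)(1-n^{-1/2})$.

Suppose now that $T<2/\ell$, and fix $d\in(0,1)$. Let $w$ be the indicator of $\lfloor n/2\rfloor$ actions, and let $v=(2w-\mathbf 1)/16$. At the reward vector $\frac12\mathbf 1+zv$, this set of actions has log-odds $z/(8T)-\zeta$, where $\zeta=\ln(\lceil n/2\rceil/\lfloor n/2\rfloor)$.

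For $s\in(0,d]$, put $q=\frac12\mathbf 1+(8T\zeta-s/2)v$. When $n$ is large, $q\in[\frac7{16},\frac9{16}]^n$, so $(q,v)$ belongs to the set (12). Moreover,
$$\mathrm{TV}(B_T(q),B_T(q+sv))\ge\tanh\frac{s}{32T}\ge\tanh\frac{s\ell}{64}.$$
Once $\tanh(d\ell/64)>d$, concavity shows that the right side exceeds $s$ for every $s\in(0,d]$. Theorem 3.2 and Lemmas 3.6 and 3.3 then give $\mathrm{Rad}(B_T,\mathcal B)>d$. As $d<1$ was arbitrary, (i) follows.

(ii) The formula for the radius follows from (3) and Corollary 3.4. The radius is therefore at most $d$ exactly when $T\ge\kappa F_B(d)$.

At $q=(T\ln(n/\ell),0,\dots,0)$, the best action has probability at most $1/\ell$. With (3), this gives, for $n\ge3$,
$$T(\ell-\ln\ell-1)\le\mathrm{Expl}(B_T,\mathcal G_\kappa)\le T\ell ,$$
which proves the asymptotic formula.

Finally, $F_B(0)/F(0)=2$, and for $d=\Lambda(b)>0$ the ratio is $b/\operatorname{artanh}d$. Jensen's inequality gives $\Lambda(b)\le\tanh(b/2)$, so the ratio is at least $2$. As $d\to1$, we have $b\sim(\ln2)/(1-d)$ and $\operatorname{artanh}d\sim\frac12\ln\frac1{1-d}$, so the ratio diverges. ∎
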